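# Exact Consensus Optimization with Broadcasts That Are Differentially Private Given the Optimum: The Optimal Rate in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differentially private ADMM protects the agents by perturbing the broadcasts of a trusted coordinator, and it must stop short of the optimum. When the optimum is to be announced anyway, only the remaining information in the broadcasts needs protection. We ask how fast the agents can reach the exact optimum when the whole broadcast sequence is ε-differentially private with respect to all changes of one cost function that preserve the primal–dual solution. We consider n smooth, strongly convex costs with fixed dimension p ≥ 2, fixed condition number greater than one, and nε ≥ 1, where the agents confidentially report gradients at the broadcast points. Reducing the error by a factor $e^{\ell}$ takes $\Theta(\ell^p/(n\epsilon)^{p-1})$ expected rounds once ℓ exceeds a constant multiple of nε. Exact convergence under a finite pure privacy budget is therefore possible, but linear convergence is not. The error after k rounds can be made $\exp(-k^{1/p-o(1)})$ almost surely, and the exponent 1/p is optimal. The upper bounds allow any closed convex regularizer, and they also hold when the agents run their usual ADMM updates.**

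## I. Introduction

In consensus optimization with a coordinator, the signals broadcast to the agents can be overheard. Cao, Zhang, Poor and Tian [1] showed how an adversary who knows all cost functions but one can use the broadcasts of ADMM to reconstruct the iterates of the remaining agent. Each round then discloses another gradient of the private cost. Their remedy is Laplacian noise, which gives differential privacy [2] but leaves a positive error and a finite optimal number of iterations.

This attack extracts much more than the answer. The optimum discloses at most one gradient of the private cost, whereas the path to it discloses the shape of the function. In many applications the optimum is a plan or a model that everybody will see. This suggests a question: *if the optimum may be revealed, but almost nothing else, how fast can it be reached?*

We answer this question for smooth, strongly convex costs in fixed dimension $p\ge2$, with a fixed condition number greater than one and $n\epsilon\ge1$. We keep the trusted coordinator and the confidential replies of [1]. Our algorithm reduces the error by a factor $e^\ell$ in

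$$O\big(\ell\,(1+\ell/(n\epsilon))^{p-1}\big)$$

expected rounds. Convergence is thus linear down to relative error $e^{-n\epsilon}$, and stretched-exponential afterwards. For $\ell$ above a constant multiple of $n\epsilon$, we prove a matching lower bound for all protocols in which the agents report gradients at the broadcast points. The slowdown occurs even on isotropic quadratic costs. There the first reply points to the optimum, but the coordinator cannot safely act on it.

Related Works: Private distributed methods such as [1], [3], [4] hide changes that move the optimum, so they cannot converge exactly. Our guarantee is incomparable with theirs. It does not hide the optimum, but it hides arbitrarily large changes elsewhere, including changes of curvature. Wang and Nedić [5] combine exact convergence with a finite privacy budget, using diminishing stepsizes and adjacent costs whose gradients agree near the optimum. They need no trusted party. We use one, require agreement only *at* the optimum, and determine the optimal rate.

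Our privacy notion is an information-theoretic instance of the output-constrained differential privacy of He et al. [6]. Tradeoffs between communication and leakage beyond the output were studied for auctions in [7]. Learner-private optimization [8] also has public queries and secret replies, but its aim is to hide the minimizer.

The algorithm borrows the exponential mechanism [9], noisy search with backtracking [10], and the localization of a solution by querying walls around it [11]. As in the sparse vector technique [12], privacy is spent only near a threshold. The lower bound starts from the classical device of altering a function where it has not been queried [13]. To our knowledge, the rate above and the argument that accumulates the effect of these alterations across scales are new.

## II. Problem Formulation and Algorithm Development

In this section, we define privacy given the optimum and present the algorithm.

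### A. Privacy given the optimum

Let $\mathcal F$ be the class of differentiable, $\tau$-strongly convex functions on $\mathbb R^p$ with $L$-Lipschitz gradient, and let $\kappa=L/\tau$. A database is $\mathcal D=(f_1,\dots,f_n)\in\mathcal F^n$. Given a public regularizer $g$, the agents seek

$$x^*=\arg\min_x\ \sum_{i=1}^n f_i(x)+g(x),\tag{1}$$

which is known to lie in $[-R,R]^p$.

In round $k$ of a *protocol*, the coordinator broadcasts a message containing a point $z(k)$. The message may depend on all earlier replies and on secret randomness. Each agent confidentially returns $\nabla f_i(z(k))$. The *transcript* $M(\mathcal D)$ is the entire sequence of broadcasts. If the protocol stops, its output is the last point broadcast.

**Definition 1.** *Two databases are adjacent if they differ only in the cost of one agent $j$, and $\nabla f_j(x^*)=\nabla\tilde f_j(x^*)$ at the optimum $x^*$ of the first.*

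Adjacent databases have the same optimum and the same ADMM multipliers $\lambda_i^*=-\nabla f_i(x^*)$. If $g$ is differentiable, the gradient condition says exactly that the two optima coincide.

**Definition 2.** *A protocol is ε-private given the optimum if, for all adjacent $\mathcal D,\widetilde{\mathcal D}$ and all measurable $\mathcal S$,*

$$\mathbb P(M(\mathcal D)\in\mathcal S)\le e^\epsilon\,\mathbb P(M(\widetilde{\mathcal D})\in\mathcal S).\tag{2}$$

An exactly convergent protocol cannot satisfy (2) for a pair with different optima, because the event $\{z(k)\to x^*\}$ separates them. For differentiable $g$, Definition 1 is therefore the largest one-agent adjacency compatible with exact convergence. For $p=1$, bisection reveals nothing but $x^*$ and converges linearly, so the problem begins at $p=2$.

### B. Private search with queries on walls

The coordinator maintains a center $c_t$ and a scale $s_t$. In each stage it lays a random grid around $c_t$ and queries only near the walls of the grid. It then zooms into a cell, or zooms out. Below, $d$ denotes $\ell_\infty$ distance, $\|\cdot\|$ is the Euclidean norm, and $a=\ln(2^{12}12^p)$.

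**Algorithm 1.** The parameters are $\eta_0,\eta_1,\ldots\in(0,1/4]$. Set $c_0=0$ and $s_0=R$. In stage $t=0,1,\dots$, do the following.

1. Draw and publish $\xi_t$ uniform on $[0,1)^p$. Take the cubes $s_t(\xi_t+m+[0,1]^p)$, $m\in\mathbb Z^p$, that meet $c_t+[-5s_t,5s_t]^p$. Let $\Gamma_t$ be the union of their boundaries, and let $O_t$ be the closure of the complement of their union. Let $\mathcal A_t$ consist of these cubes and $O_t$.

2. Set $w_t=\eta_ts_t$ and
$$W_t=\{x:d(x,\Gamma_t)\le w_t\},\qquad \Lambda_t=\{x:d(x,\Gamma_t)\le2w_t\},$$
$$r_t=1+\#\{u<t:\Lambda_u\cap\Lambda_t\ne\emptyset\},\qquad J_t=16a\kappa^2\Big(1+\frac{r_t}{n\epsilon}\Big)^2,\qquad h_t=\frac{w_t}{J_t}.$$

3. The set $W_t$ is a union of at most $13p$ thin boxes. In each box, broadcast the points of a regular grid with spacing at most $h_t/(2\sqrt p)$, in a fixed order that moves between neighboring points.

4. For each agent $i$, choose $\hat f_i\in\mathcal F$ matching the gradients it reported in this stage, by a fixed measurable rule that uses only those reports. Secretly compute $\hat x_t=\arg\min(\sum_i\hat f_i+g)$.

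5. Draw and publish $A_t\in\mathcal A_t$ with
$$\mathbb P(A_t=A)\propto e^{-a\psi_A(\hat x_t)},\qquad \psi_A(x)=\min\{1,d(x,A)/w_t\}.$$

6. If $A_t$ is a cube, let $c_{t+1}$ be its center and set $s_{t+1}=s_t/2$. Otherwise set $c_{t+1}=c_t$ and $s_{t+1}=2s_t$.

**Remark 1.** Step 4 is feasible because $f_i$ itself matches the reports. By [14], points $x_k$, gradients $y_k$ and values $v_k$ are interpolated by a member of $\mathcal F$ exactly when, for all $k,l$,

$$v_k-v_l-y_l^{\mathsf T}(x_k-x_l)\ge\frac\tau2\|x_k-x_l\|^2+\frac{\|y_k-y_l-\tau(x_k-x_l)\|^2}{2(L-\tau)}.$$

One may take the least-norm solution $(v_k)$ and the interpolant constructed in [14].

## III. Analysis of Privacy and Convergence

In this section, we state the guarantees of Algorithm 1 and the matching lower bound. Complete proofs are in the appendices.

**Assumption 1.** *Each $f_i$ lies in $\mathcal F$ with $0<\tau<L$, and $g$ is proper, closed and convex.*

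**Assumption 2.** *$p\ge2$ and $x^*\in[-R,R]^p$.*

**Assumption 3.** *$n\epsilon\ge1$.*

Throughout, $C$, $C_0$ and implied constants depend only on $p$ and $\kappa$. For a target error $\alpha$, we write $\ell=\ln(R/\alpha)$.

### A. Privacy Analysis

The estimate $\hat x_t$ can be far from $x^*$, since the cells are queried only near their walls. Its scores $\psi_A(\hat x_t)$ are nevertheless accurate.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Fix the transcript up to Step 4 of stage $t$.*

1. *There is a point $y$ with $\|y-x^*\|\le2\kappa h_t$ and $\psi_A(y)=\psi_A(\hat x_t)$ for all $A\in\mathcal A_t$. If $x^*\notin\Lambda_t$, one can take $y=x^*$.*
2. *Replacing the database by an adjacent one changes each $\psi_A(\hat x_t)$ by at most $8\kappa^2/(nJ_t)$.*

Thus a stage costs no privacy unless $x^*$ lies in the thin layer $\Lambda_t$. Where layers pile up, the factor $J_t$ refines the queries enough to make the costs summable.

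**Theorem 1.** *Under Assumptions 1 and 2, the infinite transcript of Algorithm 1 is ε-private given the optimum, for every choice of $\{\eta_t\}$. Moreover, (2) holds with $n\epsilon$ in place of $\epsilon$ for any two databases with the same optimum.*

### B. Convergence Analysis

**Theorem 2.** *Suppose Assumptions 1–3 hold, and $\sum_t\eta_t\le n\epsilon$ over the stages that are run. Then $\mathbb E\|c_t-x^*\|^2\le4pR^22^{-t}$, and stage $t$ takes at most $C\eta_t^{1-p}$ expected rounds. In particular:*

1. *Let $\ell\ge1$, $T=\lceil\log_2(4pR^2/\alpha^2)\rceil$ and $\eta_t=\min\{1/4,n\epsilon/T\}$. Running $T$ stages and broadcasting $c_T$ gives mean squared error at most $\alpha^2$. The expected number of rounds is at most*
$$C\,\ell\Big(1+\frac{\ell}{n\epsilon}\Big)^{p-1}.\tag{3}$$
2. *Let $\eta_t=\min\{1/4,\ n\epsilon/(3(t+2)\ln^2(t+2))\}$, and run the algorithm forever. Then, almost surely,*
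$$\|z(k)-x^*\|\le R\exp(-k^{1/p-o(1)}).\tag{4}$$

The form of (3) has a simple explanation. Each of $T\asymp\ell$ layers contains $x^*$ with probability $O(\eta)$, and the budget pays for about $n\epsilon$ such events. This permits $\eta\asymp n\epsilon/\ell$, and covering a wall at that resolution takes about $\eta^{1-p}$ points.

The agents of [1] can keep their update rules.

**Proposition 1.** *Suppose that each agent, instead of reporting gradients, starts from $x_i(0)=0$ and $\lambda_i(0)=-\nabla f_i(0)$ and reports the ADMM iterates*

$$x_i(k)=\arg\min_x\Big\{f_i(x)+\frac\rho2\Big\|x+\frac{\lambda_i(k-1)}\rho-z(k)\Big\|^2\Big\},\qquad \lambda_i(k)=\lambda_i(k-1)+\rho\,(x_i(k)-z(k)),$$

*where $\rho\ge2L$. Let the coordinator broadcast the first point of each box $\lceil\log_3(70\sqrt p\,s_t/h_t)\rceil$ times, and treat $-\lambda_i(k)$ as a gradient reported at $x_i(k)$. Then Theorems 1 and 2 remain valid.*

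### C. Lower Bound

Let $\mu=(\tau+L)/2$ and $q_c(x)=\frac\mu2\|x-c\|^2$.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $g=0$ and $\ell\ge C_0n\epsilon$. Consider any protocol of Section II-A that is ε-private given the optimum. Run it on $f_1=\dots=f_n=q_c$, with $c$ uniform on $[0,R)^p$. If, with probability at least $1/2$, one of the first $K$ broadcast points is within $2\alpha$ of $c$, then*

$$K\ge\frac{\ell^p}{C\,(n\epsilon)^{p-1}}.\tag{5}$$

The proof follows the probability mass that is common to the transcripts of many costs with the same minimizer. Privacy keeps this mass above $e^{-n\epsilon}$. A protocol that spends only a small multiple of $M^{p-1}$ queries per scale leaves gaps of relative size $1/M$, through which the minimizer can be moved unnoticed. We show that this destroys a constant fraction of the common mass in every $O(M)$ scales. Hence $M$ must be at least of order $\ell/(n\epsilon)$.

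**Corollary 1.** *Suppose Assumptions 1–3 hold and $g=0$. Among the protocols of Section II-A that are ε-private given the optimum:*

1. *For $\ell\ge C_0n\epsilon$, the least worst-case expected number of rounds needed for mean squared error $\alpha^2$ is $\Theta(\ell^p/(n\epsilon)^{p-1})$.*
2. *For $\beta>1/p$, none satisfies $\|z(k)-x^*\|\le Re^{-k^\beta}$ for all large $k$, almost surely, on every database.*

*Proof.* Suppose the expected number of rounds is at most $K$. By Markov's inequality, with probability at least $1/2$ the protocol stops within $4K$ rounds with error at most $2\alpha$. Part 1 now follows from (5) and (3). In part 2, dominated convergence would give the hypothesis of Theorem 3 with $\ell=K^\beta$ for all large $K$, contradicting (5). ∎

## IV. Conclusion

For smooth, strongly convex costs in fixed dimension, a trusted coordinator can lead the agents to the exact optimum while leaking a bounded amount of other information. With gradient replies and $n\epsilon\ge1$, we determined the number of rounds needed for high accuracy up to a constant factor.

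The constants in our upper bounds grow at least exponentially with $p$, so the algorithm is not intended for high dimensions. The lower bound covers replies evaluated at the broadcast points. We have not extended it to agents that evaluate their costs at hidden points, such as those of Proposition 1.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Let $F,F'$ be differentiable and $n\tau$-strongly convex, and let $x,x'$ minimize $F+g$ and $F'+g$. Monotonicity of $\partial g$ gives $(\nabla F'(x')-\nabla F(x))^{\mathsf T}(x-x')\ge0$. Strong convexity of $F$ then gives

$$\|x-x'\|\le\frac{\|\nabla F(x')-\nabla F'(x')\|}{n\tau}.\tag{6}$$

*Proof of Lemma 1.* We drop the index $t$. Every point of $W$ is within $h$ of a point where $\nabla\hat f_i=\nabla f_i$. Hence

$$\|\nabla\hat f_i-\nabla f_i\|\le2Lh\quad\text{on }W.\tag{7}$$

Each $\psi_A$ is $(1/w)$-Lipschitz. Since $\partial A\subset\Gamma$, it is locally constant outside the closed set $W$.

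For part 1, let $x_\theta$ minimize $\sum_i((1-\theta)f_i+\theta\hat f_i)+g$ for $\theta\in[0,1]$. By (6), this is a continuous path from $x^*$ to $\hat x$. By (6) and (7),

$$x_\theta\in W\ \Longrightarrow\ \|x_\theta-x^*\|\le2\kappa h\le w.\tag{8}$$

If the path misses $W$, take $y=x^*$. By (8), this is the case when $x^*\notin\Lambda$. Otherwise let $y$ be the last point of the path in $W$. In both cases, all scores are constant along the path from $y$ to $\hat x$.

For part 2, let $\hat f_j'$ be the surrogate of $\tilde f_j$. The other surrogates are unchanged. Let $y_\theta$ minimize

$$\sum_{i\ne j}\hat f_i+(1-\theta)\hat f_j+\theta\hat f_j'+g.$$

The same combination of the true costs has minimizer $x^*$. So if $y_\theta\in W$, then (6) and (7) give $\|y_\theta-x^*\|\le2\kappa h$. Since $\nabla f_j(x^*)=\nabla\tilde f_j(x^*)$, at such a point

$$\|\nabla\hat f_j(y_\theta)-\nabla\hat f_j'(y_\theta)\|\le4Lh+2L\cdot2\kappa h\le8\kappa Lh.$$

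By (6), $\|y_{\theta'}-y_\theta\|\le8\kappa^2h|\theta'-\theta|/n$ for every $\theta'$. If instead $y_\theta\notin W$, then $\psi_A(y_{\theta'})$ is constant for $\theta'$ near $\theta$. Thus the continuous function $\theta\mapsto\psi_A(y_\theta)$ has all its Dini derivatives bounded in absolute value by $8\kappa^2h/(nw)=8\kappa^2/(nJ)$. This proves part 2. ∎

*Proof of Theorem 1.* The transcript is a function of $(\xi_t,A_t)_{t\ge0}$, and the law of $\xi_t$ does not depend on the data. If every score changes by at most $\Delta$, every log-probability in Step 5 changes by at most $2a\Delta$.

Fix a transcript and two adjacent databases. By Lemma 1, stage $t$ contributes nothing to the log-likelihood ratio if $x^*\notin\Lambda_t$, and at most $16a\kappa^2/(nJ_t)$ otherwise. If $\Lambda_t$ is the $m$-th layer containing $x^*$, then $r_t\ge m$. The log-likelihood ratio of any finite number of stages is therefore at most

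$$\frac1n\sum_{m\ge1}\Big(1+\frac m{n\epsilon}\Big)^{-2}\le\epsilon.$$

The monotone class theorem extends (2) to the infinite transcript.

For any two databases with the same optimum, part 1 of Lemma 1 bounds the change of each score by $4\kappa/J_t$, and by zero if $x^*\notin\Lambda_t$. The same summation gives $n\epsilon$. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

*Accuracy.* Put

$$e_t=\|c_t-x^*\|_\infty,\qquad \Phi_t=\max\{s_t,\ e_t^2/(4s_t)\}.$$

Then $\Phi_0=R$ and $e_t\le2\sqrt{s_t\Phi_t}\le2\Phi_t$.

Some member of $\mathcal A_t$ has score zero, and there are at most $12^p$ others. So with conditional probability at least $1-2^{-12}$, the selected set has score below one. In that case Lemma 1 gives $d(x^*,A_t)\le2w_t\le s_t/2$, and there are two possibilities.

- If $A_t$ is a cube, then $e_{t+1}\le s_t$. Hence $\Phi_{t+1}=s_{t+1}\le\Phi_t/2$.
- If $A_t=O_t$, then $e_t\ge4s_t$. Hence $\Phi_{t+1}=\Phi_t/2$ and $\Phi_{t+1}/s_{t+1}=\Phi_t/(4s_t)$.

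Whatever set is selected, $e_{t+1}\le e_t+6s_t\le8\sqrt{s_t\Phi_t}$, so $\Phi_{t+1}\le32\Phi_t$. Writing $\mathbb E_t$ for expectation given the first $t$ stages, we obtain

$$\mathbb E_t\Phi_{t+1}^2\le\frac{\Phi_t^2}{2},\qquad \mathbb E_t\frac{\Phi_{t+1}}{s_{t+1}}\le1+\frac{\Phi_t}{2s_t}.\tag{9}$$

The first inequality proves the error bound. The second gives $\mathbb E[\Phi_u/s_u]\le2$ for all $u$. Together they give

$$\mathbb E[\Phi_t/s_u]\le2\cdot2^{-(t-u)/2}\quad\text{for }u<t.\tag{10}$$

*Number of rounds.* Each box in Step 3 has one side $2w_t$, and its other sides are at most $13s_t$. So stage $t$ takes at most $CJ_t^p\eta_t^{1-p}$ rounds. It suffices to show that $r_t$ has $L^{2p}$ norm at most $Cn\epsilon$.

Let $s_uU_u$ be the distance from $x^*$ to the nearest hyperplane of the infinite grid of stage $u$. Since each shift is fresh and uniform, the $U_u$ are independent, and $\mathbb P(U_u\le y)\le2py$.

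Every point of $\Lambda_t$ is within $\ell_\infty$ distance $e_t+7s_t\le9\Phi_t$ of $x^*$. So if $\Lambda_u$ meets $\Lambda_t$, then $U_u\le2\eta_u+9\Phi_t/s_u$. It follows that $r_t\le1+X+Y$, where

$$X=\#\{u<t:U_u\le4\eta_u\},\qquad Y=\#\{u<t:U_u\le18\Phi_t/s_u\}.$$

The variable $X$ is a sum of independent indicators, with mean at most $8pn\epsilon$. Since $n\epsilon\ge1$, we have $\mathbb Ee^{X/(n\epsilon)}\le e^{16p}$. So $X$ has $L^{2p}$ norm at most $Cn\epsilon$.

For $Y$, compare both sides of its defining inequality with $2^{-(t-u)/4}$. By (10) and Markov's inequality,

$$\mathbb P(U_u\le18\Phi_t/s_u)\le(2p+36)\,2^{-(t-u)/4}.$$

Minkowski's inequality now bounds the $L^{2p}$ norm of $Y$ by $C$. This proves the bound on each stage, and (3) follows.

*Almost sure rate.* The schedule in part 2 sums to at most $n\epsilon$. The number $K_T$ of rounds in the first $T\ge2$ stages has mean at most $CT^p\ln^{2p}T$. Markov's inequality and the Borel–Cantelli lemma, applied along powers of two, give $K_T\le T^{p+o(1)}$ almost surely. In the same way, (9) gives $\Phi_t\le R2^{-t/4}$ for all large $t$. All points broadcast in stage $t$ are within $9\sqrt p\,\Phi_t$ of $x^*$, and (4) follows. ∎

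*Proof of Proposition 1.* The optimality condition of the $x_i$-update gives $\lambda_i(k)=-\nabla f_i(x_i(k))$. Put $z(0)=0$ and $b(k)=z(k)-x_i(k)$. Then

$$\rho\, b(k)=\nabla f_i(x_i(k))-\nabla f_i(x_i(k-1)).$$

Cocoercivity of $\nabla f_i$ gives $b(k)^{\mathsf T}(x_i(k)-x_i(k-1))\ge2\|b(k)\|^2$. Adding $\|b(k)\|^2$ to both sides and applying the Cauchy–Schwarz inequality, we get

$$3\|b(k)\|\le\|z(k)-x_i(k-1)\|\le\|b(k-1)\|+\|z(k)-z(k-1)\|.$$

We argue by induction over boxes. On entering a box of stage $t$, the previous lag is at most $2s_t$ and the jump is at most $33\sqrt p\,s_t$. The repetitions reduce $\|b\|$ to at most $h_t/2$. Later steps in the box have length at most $h_t/2$, so they preserve this bound.

Every point of $W_t$ is therefore within $h_t$ of a point at which agent $i$ reported its gradient, and (7) holds. Given the transcript, the reports of agent $i$ depend only on $f_i$. These are the only properties of the reports used in the proofs above. The repetitions add $O(\ln(J_t/\eta_t))$ rounds to stage $t$, which is $O(J_t^p\eta_t^{1-p})$ because $p\ge2$. ∎

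## Appendix C: Proof of Theorem 3

By rescaling, take $R=1$. The integers $B\ge4$ and $T$ are chosen below so that $2\alpha\le B^{-T}$.

Partition $[0,1)^p$ into half-open *level-$j$ cells* of side $B^{-j}$, and let $Q_j(c)$ be the cell containing $c$. By averaging, there is a translate of $B^{-T}\mathbb Z^p$ whose intersection $\mathcal X$ with $[0,1)^p$ has average success probability at least $1/2$. All minimizers below belong to $\mathcal X$.

### 1) The hard costs

Fix a smooth function $\chi$, supported in the open unit ball and equal to one on the ball of radius $1/2$. Suppose $F-q_{c'}$ is constant on the ball of radius $\omega B^{-j}$ about $c'$, and $\|c-c'\|_\infty\le B^{-j}$. Define

$$F'(x)=F(x)-\mu\,(c-c')^{\mathsf T}(x-c')\,\chi\Big(\frac{x-c'}{\omega B^{-j}}\Big).\tag{11}$$

The Hessian of the added term has norm at most $C\mu/\omega$. Fix $\omega\ge4\sqrt p$, depending only on $p$ and $\kappa$, so that this is at most $(L-\tau)/2$. Then $F\in\mathcal F$ implies $F'\in\mathcal F$. Moreover, $F'=F$ outside the ball, and $F'-q_c$ is constant on the ball of radius $\omega B^{-j-1}$ about $c$.

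Let $\mathcal H_0(c)=\{q_c\}$. Let $\mathcal H_{j+1}(c)$ consist of all functions (11) with $c'\in\mathcal X$, $\|c-c'\|_\infty\le B^{-j}$ and $F\in\mathcal H_j(c')$. These families are finite and increase with $j$. Every member of $\mathcal H_j(c)$ has minimizer $c$.

Let $P_F$ be the law of the transcript when all agents have cost $F$, with finite transcripts padded by repetition. Changing the agents one at a time gives

$$P_F\ge e^{-n\epsilon}P_{q_c}\quad\text{for }F\in\mathcal H_T(c).\tag{12}$$

From now on, expectations are taken under the average of these finitely many laws. Let $Z_F(k)$ be the density of $P_F$ on the first $k$ broadcasts, and define

$$Z_j(k,c)=\min_{F\in\mathcal H_j(c)}Z_F(k).$$

This is a nonnegative supermartingale in $k$, and it is nonincreasing in $j$. We give it the value zero at $k=\infty$.

With the same random seed, the runs on $F$ and $F'$ agree until a query in the modified ball has been answered. Consequently, almost surely,

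$$Z_{j+1}(k,c)\le Z_j(k,c')\tag{13}$$

whenever $\|c-c'\|_\infty\le B^{-j}$ and none of $z(1),\dots,z(k-1)$ is within $\omega B^{-j}$ of $c'$.

For a level-$j$ cell $Q$, let $Q^+$ be the set of points within $\omega B^{-j}$ of $Q$. Let $\sigma_j(c)$ be the first round with $z(k)\in Q_j(c)^+$. It is nondecreasing in $j$. Define the discounted common mass

$$V_j=\frac1{|\mathcal X|}\sum_{c\in\mathcal X}\mathbb E\big[2^{-\sigma_j(c)/H}Z_j(\sigma_j(c),c)\big],$$

where $H$ is specified in the next lemma. Optional stopping, (12) and the success hypothesis give

$$V_0\le1,\qquad V_T\ge\tfrac12e^{-n\epsilon}2^{-K/H}.\tag{14}$$

### 2) Loss of common mass over a block of scales

**Lemma 2.** *There are constants $B$, $M_0$ and $\theta>0$, depending only on $p$ and $\kappa$, with the following property. Let $M=B^m\ge M_0$, $N=\lfloor\theta M^{p-1}\rfloor$ and $H=2pMN$. If $i'=i+17pM\le T$, then $V_{i'}\le\frac34V_i$.*

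*Proof.* Put $\gamma=1/(32p^2)$. Choose $\theta$ and $B\ge4$ so that

$$\theta p(2\omega+1)^{p-1}+2\Big(\frac{2\omega+2}B\Big)^p\le\gamma^p.\tag{15}$$

Choose $M_0$ so that $\gamma M\ge1$ and $N\ge1$. The latter uses $p\ge2$.

Fix a level-$i$ cell. Its points share the stopping time $\sigma=\sigma_i(c)$. Condition on the transcript through round $\sigma<\infty$, and let $c$ range over the lattice points of this cell. Write $\sigma'(c)=\sigma_{i'}(c)$. On pairs consisting of a point $c$ and a transcript, define the measure

$$\pi(\mathcal E)=\sum_c\mathbb E\big[Z_{i'}(\sigma'(c),c)\,\mathbf 1_{\mathcal E}\big].$$

Its total mass is at most $\bar Z=\sum_cZ_i(\sigma,c)$.

Call a pair *fast* if $\sigma'(c)<\sigma+H$. Every other pair is discounted by an additional factor of at most $1/2$. It therefore suffices to show

$$\pi(\text{fast})\le\bar Z/2,\tag{16}$$

because the discounted mass is then at most $\frac34\bar Z$, and we can multiply by $2^{-\sigma/H}$, take expectations and sum over cells.

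We use the $D=16pM$ levels $j=i+m,\dots,i+m+D-1$, all of which are below $i'$. A *level-$j$ segment* is the set of lattice points on an axis-parallel line within one cell of level $j-m$. It has $S=Mv$ points, where $v=B^{T-j}$. Each point lies on $p$ segments of each level.

- A level-$j$ segment $I$ is *touched* in round $k$ if $z(k)$ is within $\omega B^{-j}$ of one of its points.
- It *splits* in round $k\ge\sigma$ if $\max_IZ_{i'}(k,\cdot)>2\min_IZ_i(k,\cdot)$.

Let $t(I)\ge\sigma$ be the first round in which either happens. Call $I$ *good* if $t(I)$ is finite and $I$ splits in that round. We bound three kinds of levels in turn.

**Levels with a good segment.** Let $I$ be a good level-$j$ segment, and evaluate all processes at $t(I)$. Put $X=\max_IZ_{j+1}$ and $Y=\min_IZ_j$. Monotonicity in the level gives $X>2Y$.

For $y\in[Y,X)$, the set $\{Z_{j+1}>y\}\subset I$ is nonempty, and $\{Z_j>y\}$ is a proper subset of $I$. No earlier round touched $I$. So by (13), the second set contains every point of $I$ within $v$ positions of the first. It therefore has at least $v$ more points. Integrating over $y$ gives

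$$\sum_IZ_j\ \ge\ \sum_IZ_{j+1}+\frac{vX}2\ \ge\ \Big(1+\frac1{2M}\Big)\sum_IZ_{j+1}.\tag{17}$$

Fix a coordinate direction, and let $I_j(c)$ be the level-$j$ segment through $c$ in that direction. These segments are nested. If a segment splits or is touched, so is each coarser segment containing it. Hence $t(I_j(c))$ is nondecreasing in $j$. It is also at most $\sigma'(c)$, because $z(\sigma'(c))$ is within $(\omega+\sqrt p)B^{-i'}\le\omega B^{-j}$ of $c$.

Let $G_j(c)$ count the good segments among these, up to and including level $j$. This count is constant on $I_j(c)$ and is known at time $t(I_j(c))$. By (17) and optional stopping, the quantity

$$\sum_c\mathbb E\Big[\Big(1+\frac1{2M}\Big)^{G_j(c)}Z_{j+1}\big(t(I_j(c)),c\big)\Big]$$

is nonincreasing in $j$ and at most $\bar Z$. One more application of optional stopping gives $\int(1+\frac1{2M})^G\,d\pi\le\bar Z$ for the final count $G$. In particular, $\int G\,d\pi\le2M\bar Z$. Summing over the $p$ directions,

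$$\int\#\{j:\text{some level-}j\text{ segment through }c\text{ is good}\}\,d\pi\ \le\ 2pM\bar Z=\frac{D\bar Z}8.\tag{18}$$

**Busy levels.** Call level $j$ *busy* for $c$ if at least $N/2$ of the points $z(\sigma),\dots,z(\sigma+H-1)$ lie in

$$Q_{j-m}(c)^+\setminus Q_{j-m+1}(c)^+.$$

These sets are disjoint for different $j$. So at most $2H/N=D/4$ levels are busy.

**The remaining levels.** Let $\mathcal E_j$ be the set of fast pairs for which level $j$ is not busy and no level-$j$ segment through $c$ is good. We claim that

$$\pi(\mathcal E_j)\le\bar Z/8.\tag{19}$$

In each cell $Q$ of level $j-m$, we mark lattice points as the protocol runs, by two rules.

- Each of the first $N$ queries in $Q^+$ marks all points of the level-$j$ segments of $Q$ that it touches.
- At the $N$-th such query, we also mark all points of each child cell $Q'$ for which $Q'^+$ contains more than half of these $N$ queries.

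One query touches at most a fraction $((2\omega+1)/M)^{p-1}$ of the segments in each direction. It lies in $Q'^+$ for at most $(2\omega+2)^p$ children. By (15), at most $(\gamma S)^p$ points of $Q$ are ever marked.

Consider a pair in $\mathcal E_j$, with $Q=Q_{j-m}(c)$. Let $k_0\le\sigma'(c)$ be the first round that touches a level-$j$ segment through $c$. None of these $p$ segments has split by round $k_0$, since it would then be good. If $z(k_0)$ is among the first $N$ queries in $Q^+$, it marks $c$. Otherwise $c$ was marked earlier by the second rule, because the level is not busy. Thus $c$ is first marked in a round $k_c\le\sigma'(c)$ in which

$$Z_{i'}(k_c,c)\le\frac2S\sum_{c'\in I}Z_i(k_c,c')\quad\text{for each level-}j\text{ segment }I\ni c.\tag{20}$$

Process the newly marked points one at a time. Assign each to whichever of its $p$ segments has received the fewest points so far, breaking ties by a fixed rule. We show that no segment receives more than $2p\gamma S$ points.

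Say that a point has *height* $h$ if it is the $h$-th point assigned to its segment. Each segment through such a point already contains points of heights $1,\dots,h-1$. Let $u=\lfloor\gamma S\rfloor+1$. If $h\ge u$, each segment through the point therefore contains $u$ marked points of height greater than $h-u$.

Suppose some point has height at least $pu$. Expanding successively in directions $1,\dots,p$ produces $u^p>(\gamma S)^p$ distinct marked points, which is impossible. Hence every height is below $pu\le2p\gamma S$.

The event that $k_c\le\sigma'(c)$ and (20) holds is known at time $k_c$. By optional stopping, $\pi(\mathcal E_j)$ is at most the expected sum, over marked points $c$, of the right side of (20) for the segment assigned to $c$. The round of the $h$-th assignment to a fixed segment is also a stopping time. A second application of optional stopping gives

$$\pi(\mathcal E_j)\le\sum_I2p\gamma S\cdot\frac2S\sum_{c'\in I}Z_i(\sigma,c')=4p^2\gamma\bar Z=\frac{\bar Z}8,$$

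which is (19).

For a fast pair, each of the $D$ levels has a good segment through $c$, is busy, or places the pair in $\mathcal E_j$. By (18) and (19),

$$D\,\pi(\text{fast})\le\frac{D\bar Z}8+\frac{D\bar Z}4+\frac{D\bar Z}8.$$

This proves (16), and hence the lemma. ∎

### 3) Choice of parameters

Let $b=\lceil8n\epsilon\rceil$. Let $M$ be the largest power of $B$ with $17pMb\ln B\le\ell-\ln2$, and put $T=17pMb$. Then $2\alpha\le B^{-T}$. If $C_0$ is large enough, we also have $M\ge M_0$ and $M\ge\ell/(Cn\epsilon)$.

Applying Lemma 2 to $b$ consecutive blocks and using (14),

$$\tfrac12e^{-n\epsilon}2^{-K/H}\le(3/4)^b.$$

Since $n\epsilon\ge1$, this gives $K\ge n\epsilon H/2$. Finally, $H\ge p\theta M^p$, and (5) follows. ∎

## References

[1] X. Cao, J. Zhang, H. V. Poor, and Z. Tian, "Differentially private ADMM for regularized consensus optimization," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2020.3022856.

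[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[3] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," in *ICDCN*, 2015.

[4] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," *IEEE Trans. Control Netw. Syst.*, 2018.

[5] Y. Wang and A. Nedić, "Tailoring gradient methods for differentially private distributed optimization," *IEEE Trans. Autom. Control*, 2024.

[6] X. He, A. Machanavajjhala, C. Flynn, and D. Srivastava, "Composing differential privacy and secure computation: A case study on scaling private record linkage," in *ACM CCS*, 2017.

[7] A. Ada, A. Chattopadhyay, S. Cook, L. Fontes, M. Koucký, and T. Pitassi, "The hardness of being private," in *IEEE CCC*, 2012.

[8] J. Xu, K. Xu, and D. Yang, "Learner-private convex optimization," arXiv:2102.11976, 2021.

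[9] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[10] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.

[11] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *COLT*, 2020.

[12] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[13] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.
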